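\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\bP}{\overline{\mathbb{P}}}
\newcommand{\bh}{\overline{h}}
\newcommand{\bg}{\overline{\gamma}}
\newcommand{\bC}{\overline{C}}
\newcommand{\bG}{\overline{\Gamma}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}

\title{Filtering with exponential criteria and imperfect memory for general Gaussian signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
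The discrete time filtering problem with an exponential criterion of parameter $\mu$ is studied for a general Gaussian signal, when each estimate may use only a prescribed set of observations. Let $w$ be the largest number of these sets that are pairwise incomparable. A linear filter which solves the normal equations, and whose weighted error covariance has norm $\lambda$, is shown to be optimal among all measurable filters if $\mu\lambda<1$ and $(w-1)\mu\lambda\ge-1$. The case $w=1$ contains the theorem of Kleptsyna, Le~Breton and Viot. When vector observations are allowed, the constant $-1$ is sharp for every family of sets with $w\ge2$. For causal filtering in white noise with bounded coefficients and a covariance summable with the weight $j^{1/2}$, the optimal filter is linear in a range of negative $\mu$ that depends neither on the horizon nor on the sets, and this weight is sharp. In the same setting it is linear for any $\mu<0$ at which the full memory filter is stable, provided that enough recent observations are kept.
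\end{abstract}

\section{Introduction}

The linear exponential Gaussian (LEG) filtering problem is well understood when the filter remembers all past observations. For Gauss--Markov signals see Whittle \cite{W}, Speyer \textit{et al.} \cite{SFB} and, for the link with $H^\infty$ estimation, Hassibi \textit{et al.} \cite{HSK}. Kleptsyna, Le~Breton and Viot treated general Gaussian signals, in continuous time \cite{KLV1} and in discrete time \cite{KLV}. Theorem~1 of \cite{KLV} says that the optimal filter is linear and gives it by Volterra type recursions, for every negative value of the risk parameter $\mu$ and for the positive values allowed by a Riccati type condition. Its proof conditions successively on increasing $\sigma$-fields. It therefore does not cover a filter with a sliding window, or estimates made by several agents who hold different data.

Such problems are static team problems. For a quadratic cost, linear rules are optimal by the theorem of Radner \cite{R}. For the exponential cost, Speyer, Marcus and Krainak \cite{SMK} obtained the equations for a stationary linear rule. In \cite{KSM} the same authors deduced global optimality from stationarity for convex costs, which covers $\mu>0$. For $\mu<0$ the cost is not convex. Affine decentralized laws have also been derived in this case, see Fan \textit{et al.} \cite{FSJ}. However, Section~\ref{disc} shows that even the best linear rule can then be beaten by a nonlinear one. The question is thus to find when linearity survives. A similar question is studied in \cite{LL} for the risk-neutral control problem of Witsenhausen \cite{Wi}, where, unlike here, a decision affects a later observation.

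We consider a jointly Gaussian family $(X_t,Y_t)_{1\le t\le T}$, where $X_t$ is real and $Y_t$ is a finite dimensional vector. The signal $X$ has mean $m$ and covariance $K$. The basic example is the model of \cite{KLV},
\begin{equation}\label{obs}
Y_t=A_tX_t+\varepsilon_t ,
\end{equation}
with real $A_t$ and i.i.d. $\mathcal N(0,1)$ variables $\varepsilon_t$ independent of $X$.

A \emph{pattern} is a family of sets $N_t\subset\{1,\dots,T\}$, $1\le t\le T$. It is \emph{causal} if $N_t\subset\{1,\dots,t\}$ for all $t$, and \emph{full memory} means $N_t=\{1,\dots,t\}$. Its \emph{width} $w$ is the largest number of sets $N_t$ none of which contains another. A \emph{filter} is any sequence $h$ of real random variables such that $h_t$ is measurable with respect to $\cG_t=\sigma(Y_s,\,s\in N_t)$. It is \emph{linear} if each $h_t$ is an affine function of $(Y_s)_{s\in N_t}$. Given $\mu\ne0$ and weights $Q_t\ge0$, the LEG problem is to minimize
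\begin{equation}\label{risk}
\cR(h)=\E\,\mu\exp\Big\{\frac\mu2\sum_{t=1}^TQ_t(X_t-h_t)^2\Big\}
\end{equation}
over all filters. Uniqueness is understood almost surely, at the times where $Q_t>0$. For $\mu<0$ we write $\theta=-\mu$. A prime denotes transposition and $\|\cdot\|$ is the operator norm.

We first extend Theorem~1 of \cite{KLV} to every pattern, at the price of a restriction on negative $\mu$ which depends on the width and disappears for $w=1$ (Theorem~\ref{main}). The width may grow with $T$. We therefore also prove results which are uniform in $T$, for the model \eqref{obs} with bounded coefficients and a decaying covariance (Theorem~\ref{long}). The constant in the first theorem, and the decay assumption in part (i) of the second, are best possible (Theorem~\ref{sharp}).

Section~\ref{LEG} contains the general theorem, the inequality on which it rests, and the derivation of the formulas of \cite{KLV}. Section~\ref{hor} deals with long horizons. In Section~\ref{PC} we check the stability assumption made there for three classes of models. Section~\ref{disc} gives the examples which prove sharpness.

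\section{Solution of the LEG problem for an arbitrary pattern}\label{LEG}

To a linear filter $\bh$ we attach
$$
e_t=\sqrt{Q_t}\,(X_t-\bh_t),\qquad C=\cov(e),\qquad \lambda=\|C\|,
$$
and we consider the following condition.
\begin{itemize}
\item[$(E_\mu)$] The vector $e$ is centered, $\mu\lambda<1$, and $\Psi=(I-\mu C)^{-1}\cov(e,Y)$ satisfies the \emph{normal equations}
\begin{equation}\label{normal}
\Psi(t,s)=0,\qquad s\in N_t,\quad 1\le t\le T .
\end{equation}
\end{itemize}
Here $\Psi(t,s)$ is the part of row $t$ which corresponds to $Y_s$. Equations \eqref{normal} are the stationarity conditions of \cite{SMK,KSM} for our problem. At $\mu=0$ they express the orthogonality of the error to the data.

\begin{theorem}\label{main}
Let $(X,Y)$ be jointly Gaussian and let the pattern have width $w$. Suppose that the linear filter $\bh$ satisfies $(E_\mu)$ and that
\begin{equation}\label{width}
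(w-1)\,\mu\lambda\ge-1 .
\end{equation}
Then $\bh$ minimizes \eqref{risk} over all filters, and the optimal risk is
\begin{equation}\label{value}
\cR(\bh)=\mu\det(I-\mu C)^{-1/2}.
\end{equation}
If \eqref{width} is strict, the optimal filter is unique. Moreover, for every $\mu<0$ a best linear filter exists, and every best linear filter satisfies $(E_\mu)$.
\end{theorem}

The proof is at the end of Section~\ref{CM}.

\begin{rem}
Condition \eqref{width} holds automatically if $w=1$ or $\mu>0$. The case $\mu>0$ is due to \cite{KSM} and is included for completeness. The new case is $\mu<0$, $w\ge2$.
\end{rem}

\subsection{A Cameron--Martin type inequality}\label{CM}

Let $\bh$ be linear, with $e$ centered and $\mu\lambda<1$. Define
$$
\frac{d\bP}{d\mathbb P}=\det(I-\mu C)^{1/2}\exp\Big\{\frac\mu2|e|^2\Big\}.
$$
Write $(X,Y)$ as an affine function of a standard Gaussian vector $\zeta$, so that $e=F\zeta$ and $C=FF'$. Then $\bP$ is a probability measure, which proves \eqref{value}. Under $\bP$ the vector $\zeta$ is centered Gaussian with covariance
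$$
(I-\mu F'F)^{-1}=I+\mu F'(I-\mu C)^{-1}F .
$$
Hence under $\bP$ the pair $(e,Y)$ is Gaussian with unchanged mean, and the cross covariance of $e$ and $Y$ is $\Psi$. With $\Gamma=\cov(Y)$ and $B=\cov(e,Y)$, the covariances of $e$ and of $Y$ under $\bP$ are
\begin{equation}\label{tilt}
\bC=(I-\mu C)^{-1}C,\qquad \bG=\Gamma+\mu B'(I-\mu C)^{-1}B .
\end{equation}
So \eqref{normal} means that $e_t$ is independent of $\cG_t$ under $\bP$. For $\mu<0$ the covariance of $\zeta$ is at least $(1+\theta\lambda)^{-1}I$, and we have
\begin{equation}\label{bounds}
\|\bC\|=\frac{\lambda}{1+\theta\lambda},\qquad \bG\ge\frac{\Gamma}{1+\theta\lambda}.
\end{equation}

For a vector $\xi\in\mathbb R^T$ which is a linear function of $\zeta$, let $\rho(\xi)$ be the infimum of the numbers $r>0$ such that
\begin{equation}\label{rho}
\bE\exp\Big\{\langle d,\xi\rangle-\frac{r^2}{2}|d|^2\Big\}\le1\qquad\text{for every filter } d .
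\end{equation}
By monotone convergence, \eqref{rho} holds for every real $r\ge\rho(\xi)$. This quantity controls optimality.

\begin{proposition}\label{crit}
Let $\mu<0$. If $\theta\rho(e)^2\le1$, then $\bh$ is optimal. If $\theta\rho(e)^2<1$, it is the only optimal filter.
\end{proposition}

\paragraph{Proof}
Let $h$ be a filter and $d_t=\sqrt{Q_t}(h_t-\bh_t)$. The weighted error of $h$ is $e-d$. Thus, for either sign of $\mu$,
\begin{equation}\label{ratio}
\frac{\cR(h)}{\cR(\bh)}=\bE\exp\Big\{-\mu\langle d,e\rangle+\frac\mu2|d|^2\Big\}.
\end{equation}
For $\mu<0$ this is the expectation in \eqref{rho} for $\xi=e$, the filter $\theta d$ and $r^2=1/\theta$. It is at most $1$ when $1/\theta\ge\rho(e)^2$. Since $\cR(\bh)<0$, we get $\cR(h)\ge\cR(\bh)$. On $\{d\ne0\}$ the integrand in \eqref{rho} is strictly decreasing in $r$, which gives the second claim. \qed

\begin{proposition}\label{rules}
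The function $\rho$ has the following properties.
\begin{enumerate}
\item[(a)] $\rho(\xi+\eta)\le\rho(\xi)+\rho(\eta)$.
\item[(b)] If for each $t$ one of $\xi_t,\eta_t$ is identically zero, then $\rho(\xi+\eta)^2\le\rho(\xi)^2+\rho(\eta)^2$.
\item[(c)] Suppose that the times at which $\xi_t$ is not identically zero can be listed as $t_1,\dots,t_n$ in such a way that, under $\bP$, each $\xi_{t_k}$ is uncorrelated with $Y_s$ for all $s\in N_{t_1}\cup\dots\cup N_{t_k}$. Then $\rho(\xi)^2\le\|\bE\,\xi\xi'\|$.
\end{enumerate}
\end{proposition}

\paragraph{Proof}
Denote the exponent in \eqref{rho} by $\ell(d,\xi,r)$. In (a) and (b) we may assume that the right-hand sides are finite. Take $r>\rho(\xi)$ and $s>\rho(\eta)$.

(a) With the conjugate exponents $p=(r+s)/r$ and $q=(r+s)/s$,
$$
\ell(d,\xi+\eta,r+s)=\tfrac1p\,\ell(pd,\xi,r)+\tfrac1q\,\ell(qd,\eta,s).
$$
H\"older's inequality gives the claim.

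(b) Write $d=d^1+d^2$, where $d^1$ keeps the coordinates at which $\xi$ is not identically zero and $d^2$ keeps the others. With $p=(r^2+s^2)/r^2$ and $q=(r^2+s^2)/s^2$,
$$
\ell\big(d,\xi+\eta,\sqrt{r^2+s^2}\big)=\tfrac1p\,\ell(pd^1,\xi,r)+\tfrac1q\,\ell(qd^2,\eta,s),
$$
and H\"older's inequality applies again.

(c) Let $r^2=\|\bE\,\xi\xi'\|$. Coordinates of $d$ outside the list only decrease the exponent, so we suppose that they vanish. On an extension of the space, take a centered Gaussian vector $\eta$, independent of $\zeta$, with covariance $r^2I-\bE\,\xi\xi'$. Put $\widetilde\xi=\xi+\eta$. Jensen's inequality conditionally on $\zeta$ gives
$$
\bE\exp\ell(d,\xi,r)\le\bE\prod_{k=1}^n\exp\Big\{d_{t_k}\widetilde\xi_{t_k}-\frac{r^2}2d_{t_k}^2\Big\}.
$$
The vector $\widetilde\xi$ has covariance $r^2I$ and is jointly Gaussian with $Y$. So $\widetilde\xi_{t_k}$ is $\mathcal N(0,r^2)$ and independent of
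$$
\mathcal F_k=\sigma\big(\widetilde\xi_{t_1},\dots,\widetilde\xi_{t_{k-1}};\ Y_s,\ s\in N_{t_1}\cup\dots\cup N_{t_k}\big).
$$
The first $k-1$ factors and $d_{t_k}$ are $\mathcal F_k$-measurable, and the $k$th factor has conditional mean $1$ given $\mathcal F_k$. Taking $k=n,\dots,1$ in turn, we see that the product has mean $1$. \qed

\begin{rem}
For deterministic $d$, \eqref{rho} defines the sub-Gaussian standard, and (a) is proved like its triangle inequality \cite{BK}. Splitting a dependent sum into good subfamilies by H\"older's inequality is the method of Hoeffding and Janson \cite{J}. The noise added in (c) plays the part of the auxiliary observation of \cite{KLV}.
\end{rem}

\paragraph{Proof of Theorem~\ref{main}}
\textbf{I.} Let $\mu<0$. Dilworth's theorem \cite{D} states that a finite ordered set whose largest antichain has $w$ elements is a union of $w$ chains. Hence $\{1,\dots,T\}$ splits into $w$ classes, in each of which the sets $N_t$ are totally ordered by inclusion. Let $e^k$ equal $e$ on the $k$th class and $0$ elsewhere. List this class so that the sets increase. By \eqref{normal}, Proposition~\ref{rules}(c) applies and gives $\rho(e^k)^2\le\|\bC\|$. By Proposition~\ref{rules}(b) and \eqref{bounds},
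$$
\theta\rho(e)^2\le\frac{w\,\theta\lambda}{1+\theta\lambda}.
$$
The right-hand side is at most $1$ under \eqref{width}, and less than $1$ if \eqref{width} is strict. Proposition~\ref{crit} now gives optimality and uniqueness.

\textbf{II.} Let $\mu>0$ and $\cR(h)<\infty$, and take $d$ as in \eqref{ratio}. Then $e-d$, and hence $d$, has moments of all orders under $\mathbb P$. Since $\mu\lambda<1$, the density $d\bP/d\mathbb P$ lies in $L^p$ for some $p>1$. So $\bE|d|^2<\infty$, and $\bE\langle d,e\rangle=0$ by \eqref{normal}. By Jensen's inequality the ratio \eqref{ratio} is at least $\exp\{\frac\mu2\bE|d|^2\}$. This exceeds $1$ unless $d=0$.

\textbf{III.} Let $\mu<0$. A linear filter with $\E e=a$ has risk
\begin{equation}\label{lin}
-\theta\det(I+\theta C)^{-1/2}\exp\Big\{-\frac\theta2a'(I+\theta C)^{-1}a\Big\}.
\end{equation}
So its constant terms must be chosen to make $a=0$. The centered errors of linear filters form a finite dimensional affine subspace of $L^2$. On this subspace $\det(I+\theta C)$ is continuous and at least $1+\theta\E|e|^2$, so it attains its minimum.

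Put $u=(I+\theta C)^{-1}e$. Let $Q_t>0$ and let $V$ be a centered coordinate of $Y_s$, $s\in N_t$. If $e_t$ is replaced by $e_t+xV$, the derivative of $\log\det(I+\theta C)$ at $x=0$ is $2\theta\,\E u_tV$. At a minimum it vanishes, which is \eqref{normal}. If $Q_t=0$, then $e_t=u_t=0$ and row $t$ of $\Psi$ vanishes. \qed

\begin{rem}
There is also a criterion in terms of the risk-neutral errors $v_t=Q_t\var(X_t/\cG_t)$. For $\mu<0$, a filter satisfying $(E_\mu)$ is optimal if
$$
\sum_{t=1}^T\frac{\theta v_t}{1+\theta v_t}\le1 .
$$
Indeed, let $c_t=\bC(t,t)=\E u_te_t$. By \eqref{normal}, $c_t=\sqrt{Q_t}\,\E u_t(X_t-\E(X_t/\cG_t))$. Since $\cov(u)=\bC-\theta\bC^2$, the Cauchy--Schwarz inequality gives $c_t^2\le v_t(c_t-\theta c_t^2)$, that is, $c_t\le v_t/(1+\theta v_t)$. Finally $\rho(e)^2\le\sum_tc_t$ by Proposition~\ref{rules}(b) and (c).
\end{rem}

\subsection{The full memory case}\label{FM}

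Consider the model \eqref{obs} and put $S_t=A_t^2-\mu Q_t$. Condition $(C_\mu)$ of \cite{KLV} requires that the recursion
\begin{equation}\label{gam}
\bg(t,s)=K(t,s)-\sum_{l=1}^{s-1}\bg(t,l)\bg(s,l)\frac{S_l}{1+S_l\bg_l},\qquad s\le t,
\end{equation}
where $\bg_l=\bg(l,l)$, have a solution with $\bg_l\ge0$ and $1+S_l\bg_l>0$. For $\mu<0$ it always holds, because \eqref{gam} then computes the conditional covariance of $X_t$ and $X_s$ given $\sqrt{S_l}X_l+\varepsilon_l$, $l<s$. The filter of \cite{KLV} is the solution $h^\circ$ of
\begin{equation}\label{full}
h^\circ_t=m_t+\sum_{l=1}^tA_l\bg(t,l)(Y_l-A_lh^\circ_l).
\end{equation}
The next statement shows that Theorem~1 of \cite{KLV}, including its formula for the risk, is a particular case of Theorem~\ref{main}. The proof is a triangular factorization in the spirit of \cite{HSK}.

\begin{proposition}\label{fullmem}
Under $(C_\mu)$ the filter $h^\circ$ satisfies $(E_\mu)$ for full memory, and
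$$
\det(I-\mu C)=\prod_{t=1}^T\frac{1+S_t\bg_t}{1+A_t^2\bg_t}.
$$
\end{proposition}

\paragraph{Proof}
Regard $A,Q,S$ as diagonal matrices and $\bg$ as a lower triangular matrix with strictly lower part $L$. Put
$$
\Lambda=\operatorname{diag}(1+S_t\bg_t),\qquad V=I+LS\Lambda^{-1},\qquad M=I+\bg A^2 .
$$
Then $V\Lambda=I+\bg S$, and \eqref{gam} reads
\begin{equation}\label{fact}
K=\bg+VL' .
\end{equation}
By \eqref{full}, the error $x=X-h^\circ$ satisfies $Mx=X-m-\bg A\varepsilon$. So it is centered and, with $\Sigma=\cov(x)$,
$$
M\cov(x,Y)=(K-\bg)A=VL'A,\qquad M\Sigma M'=K+\bg A^2\bg'=\bg M'+VL'.
$$
It follows that
$$
M(I-\mu\Sigma Q)=VU,\qquad\text{where } U=\Lambda-\mu L'(M')^{-1}Q .
$$
The matrix $M^{-1}V$ is lower triangular, and $U$ is upper triangular with diagonal $\Lambda$. Hence the leading principal minors of $I-\mu\Sigma Q$ are the positive numbers $\prod_{l\le t}(1+S_l\bg_l)/(1+A_l^2\bg_l)$. They are also the leading principal minors of $I-\mu C=I-\mu Q^{1/2}\Sigma Q^{1/2}$. This gives the determinant and shows that $\mu\lambda<1$. Finally,
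$$
\Psi=Q^{1/2}(I-\mu\Sigma Q)^{-1}\cov(x,Y)=Q^{1/2}U^{-1}L'A
$$
is strictly upper triangular. \qed

\section{Linear optimality for all horizons}\label{hor}

A sliding window of length $n\le T$ has width $T-n+1$, so \eqref{width} becomes restrictive as $T$ grows. We now remove this dependence on $T$. The model is \eqref{obs}, defined for all $t\ge1$, and $\mu<0$. For a finite or infinite matrix $M$ put
$$
\|M\|_*=\sum_{j\in\mathbb Z}(1+|j|)^{1/2}\sup_{t-s=j}|M(t,s)| .
$$
This norm is submultiplicative, is invariant under transposition and dominates $\|M\|$. It does not increase when entries are replaced by $0$. We assume the following.
\begin{itemize}
\item[$(D)$] The sequences $A$ and $Q$ are bounded, and $\|K\|_*<\infty$.
\end{itemize}
The filter \eqref{full} does not depend on $T$. Write it as
$$
h^\circ_t=m_t+\sum_{s\le t}G(t,s)(Y_s-A_sm_s).
$$
We call it \emph{stable} if $\|G\|_*<\infty$, and then we put
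$$
\tau_n=\sum_{j\ge n}(1+j)^{1/2}\sup_{t-s=j}|G(t,s)| .
$$

\begin{theorem}\label{long}
Suppose that the model \eqref{obs} satisfies $(D)$.
\begin{enumerate}
\item[(i)] There is $\theta_0>0$ such that for every $\mu\in[-\theta_0,0)$, every $T$ and every causal pattern, the LEG problem has a unique solution, and this solution is linear.
\item[(ii)] Let $\mu<0$ be any value for which $h^\circ$ is stable. There are $n_0$ and $c$ with the following property. For every $n\ge n_0$, every $T$ and every causal pattern such that $N_t\supset\{s\ge1:\,t-n<s\le t\}$ for all $t$, the LEG problem has a unique solution $\bh$. It is linear, and
\begin{equation}\label{loss}
0\le\frac1T\log\frac{\cR(h^\circ)}{\cR(\bh)}\le c\,\tau_n^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof, given in Section~\ref{NE}, combines a bound on $\rho(e)$ with a construction of solutions of \eqref{normal} which is uniform in $T$.

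\subsection{A bound for causal patterns}

Let $\Psi^-$ be the lower triangular part of $\Psi$, diagonal included. Under $(E_\mu)$ its nonzero entries are the covariances under $\bP$ between the error and the observations which have been forgotten.

\begin{proposition}\label{causal}
In the model \eqref{obs}, let the pattern be causal, let $\mu<0$ and let $\bh$ satisfy $(E_\mu)$. Then
$$
\rho(e)\le\Big(\frac{\lambda}{1+\theta\lambda}\Big)^{1/2}+2(1+\theta\lambda)^{1/2}\|\Psi^-\|_* .
$$
\end{proposition}

\paragraph{Proof}
Put $\sigma=(1+\theta\lambda)^{1/2}$. Here $\Gamma\ge I$, so $\|\bG^{-1}\|\le\sigma^2$ by \eqref{bounds}. Let $Z=\bG^{-1}(Y-\E Y)$. Under $\bP$ this vector has covariance $\bG^{-1}$, and its cross covariance with $Y$ is $I$.

Put $b=\Psi^-Z$. Under $\bP$, the variable $e_t-b_t$ is uncorrelated with $Y_1,\dots,Y_t$. Proposition~\ref{rules}(c), with the times in increasing order, gives
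$$
\rho(e-b)\le\|\bC\|^{1/2}+\sigma\|\Psi^-\| .
$$

Next write $b=\sum_{j\ge0}b^j$, where $b^j_t=\Psi(t,t-j)Z_{t-j}$ for $t>j$ and $b^j_t=0$ otherwise. Let $r_j=\max_t|\Psi(t,t-j)|$. Split $b^j$ into $j+1$ vectors according to the residue of $t$ modulo $j+1$.

Suppose that $b^j_t$ is not identically zero. Then $t-j\notin N_t$ by \eqref{normal}. An earlier time $t'$ with the same residue satisfies $t'<t-j$, so $t-j\notin N_{t'}$ as well. Hence Proposition~\ref{rules}(c) applies to each of the $j+1$ vectors and bounds its $\rho$ by $\sigma r_j$. Parts (b) and (a) of the same proposition now yield
$$
\rho(b)\le\sum_{j\ge0}(j+1)^{1/2}\sigma r_j=\sigma\|\Psi^-\|_* .
$$
Adding the two bounds and using \eqref{bounds} completes the proof. \qed

\subsection{Solution of the normal equations}\label{NE}

We use the following theorem of Baskakov \cite{B}; see also \cite[Proposition~2.3]{GK}. Let $r\ge0$, and let $M$ be a matrix indexed by $\mathbb Z^p$ with
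$$
\sum_{j\in\mathbb Z^p}(1+|j|)^r\sup_{x-y=j}|M(x,y)|<\infty ,
$$
where $|j|$ is the $\ell^1$ norm. If $M$ is invertible on $\ell^2(\mathbb Z^p)$, then $M^{-1}$ satisfies the same condition.

Consider a family of matrices, each indexed by a finite subset of $\mathbb Z^p$. We call it \emph{dominated} if there is a single function $k$, with $\sum_j(1+|j|)^{1/2}k(j)<\infty$, such that $|M(x,y)|\le k(x-y)$ for all its members. Sums, products and transposes of dominated families are dominated.

\begin{lemma}\label{inv}
If a countable dominated family consists of invertible matrices and $\sup\|M^{-1}\|<\infty$, then the inverses form a dominated family.
\end{lemma}

\paragraph{Proof}
Translate the index sets so that they become disjoint. Form the block diagonal matrix with the given blocks, equal to the identity on the rest of $\mathbb Z^p$. Baskakov's theorem with $r=1/2$ applies to it. \qed

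\medskip
Given $T$ and a causal pattern, let $\cH$ be the space of $T\times T$ matrices supported by $\{(t,s):\,s\in N_t,\ Q_t>0\}$. Let $\Pi$ replace by $0$ the entries outside this set.

\begin{lemma}\label{op}
Let $(U_T)$ and $(V_T)$ be dominated sequences of symmetric $T\times T$ matrices with $U_T,V_T\ge\delta I$ for some $\delta>0$. Then the map $\cL\Delta=\Pi(U_T\Delta V_T)$ is invertible on $\cH$, and $\|\cL^{-1}F\|_*\le c\|F\|_*$ with $c$ independent of $T$ and of the pattern.
\end{lemma}

\paragraph{Proof}
The matrix of $\cL$, indexed by a subset of $\mathbb Z^2$, is a principal submatrix of $U_T\otimes V_T\ge\delta^2I$. As $T$ and the pattern vary, these matrices form a countable family, dominated by the product of the two dominating functions. By Lemma~\ref{inv} their inverses are dominated by some $k$. Thus, with $F$ extended by zero,
$$
|(\cL^{-1}F)(t,s)|\le\sum_{i,j}k(i,j)\,|F(t-i,s-j)| .
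$$
The shift by $(i,j)$ multiplies $\|F\|_*$ by at most $(1+|i|+|j|)^{1/2}$, and the claim follows. \qed

\paragraph{Proof of Theorem~\ref{long}}
All constants below are independent of $T$, $n$ and the pattern. Balls, bounds and Lipschitz constants refer to $\|\cdot\|_*$.

For a $T\times T$ matrix $H$ put $e=Q^{1/2}(X-m)-H(Y-\E Y)$. With $P=Q^{1/2}KA$ and $\Gamma=I+AKA$, the associated matrices are
\begin{gather*}
B(H)=P-H\Gamma,\qquad C(H)=Q^{1/2}KQ^{1/2}-HP'-PH'+H\Gamma H',\\
W(H)=(I+\theta C(H))^{-1},\qquad \Psi(H)=W(H)B(H).
\end{gather*}
If $H\in\cH$, then $e$ is the weighted error of a linear filter, and the rows of $\Psi$ with $Q_t=0$ vanish. This filter therefore satisfies $(E_\mu)$ as soon as $\Pi\Psi(H)=0$.

\textbf{I.} We prove (i). Let $\cL H=\Pi(H\Gamma)$; Lemma~\ref{op} applies to it. Since $W=I-\theta WC$, the equation $\Pi\Psi(H)=0$ can be written
\begin{equation}\label{fix}
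H=\cL^{-1}\Pi P-\theta\,\cL^{-1}\Pi\big[W(H)C(H)B(H)\big].
\end{equation}
The matrices $\cL^{-1}\Pi P$ are uniformly bounded. So $B$ and $C$ are uniformly bounded and Lipschitz on the closed ball of $\cH$ with center $\cL^{-1}\Pi P$ and radius $1$. If $\theta$ is so small that $\theta\|C\|_*\le1/2$ on this ball, the Neumann series shows that the same holds for $W$, uniformly in $\theta$. For small $\theta$ the right-hand side of \eqref{fix} is therefore a contraction of the ball into itself.

At its fixed point, $\lambda\le\|C\|_*$ and $\|\Psi^-\|_*$ are bounded independently of $\theta$. By Proposition~\ref{causal} so is $\rho(e)$. Hence $\theta\rho(e)^2<1$ for $\theta\le\theta_0$, if $\theta_0$ is small enough, and Proposition~\ref{crit} gives (i).

\textbf{II.} Now fix $\theta$ as in (ii). Let $H_0$ be the $T\times T$ corner of $Q^{1/2}G$, and mark by the index $0$ the values taken at $H_0$. As $T$ varies, $H_0$, $B_0$ and $C_0$ form dominated families. So does $W_0$, by Lemma~\ref{inv}, and so does $\bG_0=\Gamma-\theta B_0'W_0B_0$. Both $W_0$ and $\bG_0$ are at least $(1+\theta\|C_0\|)^{-1}I$, by \eqref{tilt} and \eqref{bounds}. Lemma~\ref{op} thus applies to the map
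$$
\cL\Delta=\Pi(W_0\Delta\bG_0).
$$

We have $C(H_0+\Delta)-C_0=-\Delta B_0'-B_0\Delta'+\Delta\Gamma\Delta'$. The Neumann series around $W_0$ then shows that $W$ is uniformly bounded and Lipschitz on a ball of fixed radius around $H_0$. Direct differentiation gives
$$
d\Psi(H)[\Delta]=-W\Delta(\Gamma-\theta B'WB)+\theta\,\Psi\Delta'\Psi .
$$
So $\Psi$ and $d\Psi$ are also uniformly bounded and Lipschitz on this ball.

By Proposition~\ref{fullmem}, $\Psi_0$ is strictly upper triangular. For $\Delta\in\cH$ the matrix $\Delta'$ is upper triangular, so $\Psi_0\Delta'\Psi_0$ is strictly upper triangular too. Consequently
$$
\Pi\Psi_0=0,\qquad \Pi\,d\Psi(H_0)[\Delta]=-\cL\Delta\quad(\Delta\in\cH).
$$

Consider the map $\Phi(H)=H+\cL^{-1}\Pi\Psi(H)$ on $\cH$. Its differential is $\cL^{-1}\Pi[d\Psi(H)-d\Psi(H_0)]$. It has norm at most $1/2$ when $\|H-H_0\|_*\le r_1$, for some constant $r_1>0$. The assumption on the pattern gives $\|\Pi H_0-H_0\|_*\le c_1\tau_n$, and hence $\|\Phi(\Pi H_0)-\Pi H_0\|_*\le c_2\tau_n$. Put $c_3=c_1+2c_2$. As soon as $c_3\tau_n\le r_1$, the map $\Phi$ is a contraction of the closed ball of $\cH$ with center $\Pi H_0$ and radius $2c_2\tau_n$ into itself. Its fixed point $H$ satisfies
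$$
\Pi\Psi(H)=0,\qquad\|H-H_0\|_*\le c_3\tau_n .
$$

\textbf{III.} Since $\Psi_0^-=0$, on the segment from $H_0$ to $H$ we have $\|\Psi^-\|_*\le c_4\tau_n$ and $\|C\|\le\lambda_1$, for some constants $c_4$ and $\lambda_1$. For the filter $\bh$ defined by $H$, Proposition~\ref{causal} gives
$$
\sqrt\theta\,\rho(e)\le\Big(\frac{\theta\lambda_1}{1+\theta\lambda_1}\Big)^{1/2}+c_5\tau_n .
$$
The first term is a constant less than $1$, and $\tau_n\to0$. By Proposition~\ref{crit}, $\bh$ is the unique optimal filter for all large $n$.

The left inequality in \eqref{loss} holds because $h^\circ$ is optimal for full memory and both risks are negative. For the right one, put $f=\frac12\log\det(I+\theta C)$ and $\Delta=H-H_0$. By \eqref{value} the logarithm in \eqref{loss} equals $f(H)-f(H_0)$. As $\Delta$ is lower triangular, along the segment we have
$$
|df[\Delta]|=\theta\,|\operatorname{tr}(\Psi^-\Delta')|\le\theta T\|\Psi^-\|\,\|\Delta\|\le\theta c_3c_4T\tau_n^2 .
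$$
Integration gives \eqref{loss}. \qed

\begin{rem}
For the sliding windows $N_t=\{s\ge1:\,t-n<s\le t\}$ the weight is not needed. In the proof of Proposition~\ref{causal}, $b_t$ is then a combination of the $Z_s$ with $s\le t-n$. Proposition~\ref{rules}(c) applies to $b$ with the times in decreasing order and gives $\rho(b)\le\sigma\|\Psi^-\|$. The other steps are unchanged, with $r=0$ in Baskakov's theorem. For these patterns Theorem~\ref{long} therefore holds with the weight $1$ in place of $(1+|j|)^{1/2}$ throughout.
\end{rem}

\section{Particular cases and applications}\label{PC}

We do not know whether the stability assumption can be dropped from Theorem~\ref{long}(ii). Here we verify it for general signals in an explicit range of $\mu$, and for two signals considered in \cite{KLV} at every $\mu<0$.

\begin{corollary}\label{cor}
In the model \eqref{obs}, let $A$ and $Q$ be bounded and let $\mu<0$. The conclusion of Theorem~\ref{long}(ii) holds in each of the following cases, where the $\widetilde\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$:
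\begin{enumerate}
\item[(a)] $\|K\|_*<\infty$, and $|\mu|Q_t\le\kappa A_t^2$ for all $t$ and some $\kappa\in(0,1)$;
\item[(b)] $X_t=a_tX_{t-1}+D_t^{1/2}\widetilde\varepsilon_t$, with $X_0$ constant, $\sup|a_t|<1$ and $\sup D_t<\infty$;
\item[(c)] $X_t=\widetilde\varepsilon_t+\beta\widetilde\varepsilon_{t-1}$, with $\beta$ real.
\end{enumerate}
\end{corollary}

Condition $(D)$ is clear in all three cases. It remains to show that $h^\circ$ is stable.

\subsection{General signals with moderate risk preference}

We use the notation of Section~\ref{FM}, in which $G=M^{-1}\bg A$. Let $\Xi_s$ be the $s\times s$ corner of $\Xi=I+S^{1/2}KS^{1/2}\ge I$. Being a conditional covariance, $\bg(t,s)$ is the $(t,s)$ entry of $K-KS^{1/2}\Xi_{s-1}^{-1}S^{1/2}K$, where the inverse is extended by zeros. By Lemma~\ref{inv} the matrices $\Xi_s^{-1}$ are dominated, so $\|\bg\|_*<\infty$. By the same lemma, it is now enough to bound $\|M^{-1}\|$ uniformly in $T$.

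Put $g=S^{1/2}\bg S^{1/2}$. Identity \eqref{fact} gives $(I+g)\Lambda^{-1}(I+g)'=\Xi$. Since $\Lambda\ge I$, all singular values of $I+g$ are at least $1$. Let $\alpha$ be the diagonal matrix with entries $A_t^2/S_t$, taken equal to $1$ when $S_t=0$. In case (a) we have $0\le\alpha^{-1}-I\le\kappa I$. Hence
$$
I+g\alpha=\big[(I+g)+(\alpha^{-1}-I)\big]\alpha
$$
has an inverse of norm at most $(1+\kappa)/(1-\kappa)$. The required bound follows from
$$
M^{-1}=I-\bg S^{1/2}\alpha(I+g\alpha)^{-1}S^{1/2}.
$$

\subsection{Gauss--Markov sequences}

In case (b), \eqref{gam} gives $\bg(t,s)=a_t\bg(t-1,s)$ for $s<t$. As noted in \cite{KLV}, equation \eqref{full} becomes
$$
h^\circ_t=\frac{a_t}{1+A_t^2\bg_t}\,h^\circ_{t-1}+\frac{A_t\bg_t}{1+A_t^2\bg_t}\,Y_t .
$$
Since $0\le\bg_t\le K(t,t)$ and $\sup|a_t|<1$, the kernel $G(t,s)$ decays geometrically in $t-s$.

\subsection{Moving averages of order 1}

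In case (c), \eqref{gam} gives $\bg(t,s)=0$ for $s<t-1$, $\bg(t,t-1)=\beta$, and
$$
\bg_1=1+\beta^2,\qquad \bg_t=1+\beta^2-\frac{\beta^2S_{t-1}}{1+S_{t-1}\bg_{t-1}} .
$$
If $\bg_{t-1}\ge|\beta|$, then $\bg_t\ge1+\beta^2-|\beta|\ge|\beta|$. So $|\beta|\le\bg_t\le1+\beta^2$ for all $t$. By \eqref{full}, the sequence $z_t=(1+A_t^2\bg_t)h^\circ_t$ satisfies, for $t\ge2$,
$$
z_t=-\frac{\beta A_{t-1}^2}{1+A_{t-1}^2\bg_{t-1}}\,z_{t-1}+\beta A_{t-1}Y_{t-1}+A_t\bg_tY_t .
$$
With $a=\sup|A_t|$, the first coefficient has modulus at most $|\beta|a^2/(1+|\beta|a^2)<1$. Again $G$ decays geometrically. This completes the proof of Corollary~\ref{cor}. \qed

\section{Discrepancy between linear and optimal filters}\label{disc}

We now show that the constant in \eqref{width} and the weight in Theorem~\ref{long}(i) cannot be improved.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(i)] Take any pattern of width $w\ge2$ and any $\mu<-1/(w-1)$. There are a jointly Gaussian pair $(X,Y)$ with $Y_s\in\mathbb R^w$, weights $Q$, and a linear filter which satisfies $(E_\mu)$ with $\lambda=1$ but is not optimal. If $w\ge3$ and $\mu$ lies in the nonempty range
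\begin{equation}\label{range}
\frac1{w-1}<|\mu|<\frac{4(w-1)}{w^2},
\end{equation}
then this filter is a best linear filter, so that no linear filter is optimal.
\item[(ii)] Let $v(j)$, $j\ge0$, be positive with $v(j)=o(j^{1/2})$. There is a model \eqref{obs} with $A_t=1$, $Q_t\in\{0,1\}$ and
$$
\sum_{j\in\mathbb Z}v(|j|)\sup_{t-s=j}|K(t,s)|<\infty
$$
which has the following property. For every $\mu<0$ there are a horizon and a causal pattern for which no linear filter is optimal.
\end{enumerate}
\end{theorem}

Both parts rest on a Gaussian version of the hat guessing game \cite{BHKL}, in which each player sees all the hats except his own. Let $\xi_1,\dots,\xi_w$, $w\ge2$, be i.i.d. $\mathcal N(0,1)$. For $g=(g_i)$, where $g_i$ is a function of $(\xi_j)_{j\ne i}$, put
$$
J(g)=\E\exp\Big\{-\frac\theta2\sum_{i=1}^w(\xi_i-g_i)^2\Big\}.
$$
The product used below imitates the parity strategy of that game.

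\begin{lemma}\label{hat}
If $\theta>1/(w-1)$, then $J(g)>J(0)$ for some $g$. If $0<\theta<4(w-1)/w^2$, then $J(g)\le J(0)$ for every affine $g$.
\end{lemma}

\paragraph{Proof}
Let $p_i=\prod_{j\ne i}\xi_j$. The function $x\mapsto J(xp)$ is twice continuously differentiable, because the Gaussian function has bounded derivatives and $p$ has moments of all orders. Under the measure with density $\exp\{-\theta|\xi|^2/2\}/J(0)$, the $\xi_i$ are i.i.d. $\mathcal N(0,c)$ with $c=1/(1+\theta)$. Denoting the corresponding expectation by $\bE$, we have
$$
\frac{J(xp)}{J(0)}=\bE\exp\Big\{\theta xw\prod_{j=1}^w\xi_j-\frac{\theta x^2}2|p|^2\Big\}.
$$
At $x=0$ the first derivative vanishes and the second equals $\theta wc^{w-1}(\theta wc-1)$. This is positive when $(w-1)\theta>1$, which proves the first claim.

If $g$ is affine, then $\xi-g=F\xi+a$, where $F$ has unit diagonal. The singular values of $F$ satisfy $\sum s_i\ge\operatorname{tr}F=w$. Let $\varphi(s)=\log(1+\theta s^2)$. By \eqref{lin} it is enough to show that $\sum\varphi(s_i)\ge w\varphi(1)$.

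Since $\varphi$ increases on $[0,\infty)$, we may minimize over the simplex $s_i\ge0$, $\sum s_i=w$. A minimizer has no zero coordinate, because $\varphi'(0)=0<\varphi'(s)$ for $s>0$. Hence all the numbers $\varphi'(s_i)$ are equal. For $x\ne y$, the equality $\varphi'(x)=\varphi'(y)$ means $\theta xy=1$. If the $s_i$ were not all equal, they would take exactly two such values, with multiplicities $k$ and $w-k$. Then
$$
w=kx+(w-k)y\ge2\sqrt{k(w-k)/\theta}\ge2\sqrt{(w-1)/\theta}>w ,
$$
which is impossible. So the minimum is attained at $s_1=\dots=s_w=1$. \qed

\paragraph{Proof of Theorem~\ref{sharp}}
\textbf{I.} Choose pairwise incomparable sets $N_{t_1},\dots,N_{t_w}$. Put $X_{t_i}=\xi_i$ and $Q_{t_i}=1$, and put $X_t=0$, $Q_t=0$ at the other times. Let the $i$th coordinate of $Y_s$ be $\xi_i$ if $s\notin N_{t_i}$, and $0$ otherwise.

No $Y_s$ with $s\in N_{t_i}$ contains $\xi_i$. For $j\ne i$ there is $s\in N_{t_i}\setminus N_{t_j}$, and this $Y_s$ contains $\xi_j$. Thus $\cG_{t_i}=\sigma(\xi_j,\,j\ne i)$ and $\cR(h)=-\theta J(h_{t_1},\dots,h_{t_w})$. The filter $\bh=0$ satisfies $(E_\mu)$ with $\lambda=1$, and Lemma~\ref{hat} gives (i).

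\textbf{II.} Choose integers $j_1<j_2<\cdots$ with $j_i\ge16^i$ and $v(j_i)\le4^{-i}j_i^{1/2}$. Put $\kappa_i=2^ij_i^{-1/2}\le2^{-i}$. Cut the time axis into consecutive blocks of lengths $2j_1,2j_2,\dots$ On the first halves of the blocks, let the $X_t$ be i.i.d. $\mathcal N(0,1)$ and let $Q_t=0$. On the second half of block $i$, let $X_t=\kappa_iX_{t-j_i}$ and $Q_t=1$. Then $K(t,t)\le1$, and off the diagonal $K$ vanishes except at the lags $\pm j_i$, where it is at most $\kappa_i$. Since $v(j_i)\kappa_i\le2^{-i}$, the summability condition holds.

Fix $\theta>0$ and put $\theta_i=\theta\kappa_i^2/(2+\theta\kappa_i^2)$. Then $\theta_i\to0$ and $j_i\theta_i\to\infty$. So for large $i$ the integer $w=\lceil2/\theta_i\rceil$ satisfies $3\le w\le j_i$, and \eqref{range} holds with $\theta_i$ in place of $|\mu|$. Let $T$ be the end of block $i$. Pick distinct times $s_1,\dots,s_w$ in its first half and put $t_k=s_k+j_i$. Let $N_{t_k}=\{s_l:\,l\ne k\}$, and let $N_t$ be empty at all other times. This pattern is causal.

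At those other times $h_t$ is a constant, and the corresponding terms of the cost are independent of $(X_{s_k},\varepsilon_{s_k})_{k\le w}$. Moreover $X_{t_k}=\sigma(\xi_k+\eta_k)$, where $\sigma=\kappa_i/\sqrt2$ and the variables
$$
\xi_k=Y_{s_k}/\sqrt2,\qquad\eta_k=(X_{s_k}-\varepsilon_{s_k})/\sqrt2
$$
are i.i.d. $\mathcal N(0,1)$. Integrating out $\eta$ and using $\theta\sigma^2/(1+\theta\sigma^2)=\theta_i$, we obtain
$$
\cR(h)=-a\,\E\exp\Big\{-\frac{\theta_i}2\sum_{k=1}^w\big(\xi_k-h_{t_k}/\sigma\big)^2\Big\},
$$
where $a>0$ does not depend on $h_{t_1},\dots,h_{t_w}$. By Lemma~\ref{hat}, every linear filter can be strictly improved. \qed

\begin{rem}
For $w=2$ the improving filter in Lemma~\ref{hat} is itself linear. In that case Theorem~\ref{sharp}(i) shows only that $(E_\mu)$ ceases to be sufficient beyond \eqref{width}. We leave open whether, for $w=2$, the best linear filter remains optimal in a larger range.
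\end{rem}

\end{document}
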